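\documentclass[a4paper]{jpconf}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Efficiency Correction and Error Estimation for Moments of Conserved Quantities under an Unknown Exchangeable Detector Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Efficiency corrections of cumulants in heavy-ion collisions assume binomial losses or a known response matrix. We prove that a symmetry can replace these assumptions. Suppose that $m$ simulated particles of each species and phase-space bin are embedded in every analysed event, that their tracks can be matched, and that they are exchangeable with the real particles of the same species and bin. The response may otherwise be unknown, correlated between particles, and dependent on unobserved features of the event. For pure losses the correction has a closed form. For bounded additive responses, which include misidentification, bin migration and track splitting, we construct a correction whose bias at any fixed order is exponentially small in $m$, apart from the contribution of events with a nearly singular mean response. When such events are rare enough, the Delta theorem gives valid errors for $n$ events with $m$ of order $\ln n$. For bounded multiplicities and losses no worse than binomial with efficiency $\eps_0$, the minimax error of the $k$th cumulant is of order $n^{-1/2}+m^{k-1}(1-\eps_0)^m$.
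\end{abstract}

\section{Introduction}

Whether strongly interacting matter has a critical point at finite baryon density is a central question about the phase diagram of Quantum Chromodynamics. The experimental search relies on the higher cumulants $C_k$ of conserved quantities, which grow rapidly with the correlation length~\cite{Stephanov,review}. Ratios such as $\kappa\sigma^2=C_4/C_2$ for net protons have been measured in the Beam Energy Scan~\cite{STAR}. They can be interpreted only after the distortion caused by the detector has been removed.

The standard correction assumes that particles are lost independently with known probabilities~\cite{KA,BK}. Luo~\cite{Luo} combined it with the Delta theorem, and so obtained corrected moments and their errors from the factorial moments in a set of sub-phase spaces. Faster and track-by-track versions followed~\cite{NKE17,LN}. The efficiencies in these formulas come from embedding, in which simulated particles are added to the raw data of real events. Only the average fraction that is recovered enters the correction.

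Real detectors are not binomial. Bzdak, Holzmann and Koch~\cite{BHK} gave an example in which an efficiency that falls by $4\times10^{-4}$ per particle changes $C_4/C_2$ by about 30\%. They concluded that each experiment apparently has to determine its full response matrix, and that a detector with nearly unit efficiency might be the only credible solution. Fluctuations of the efficiency between events also bias the result~\cite{HL}. The moment expansion of Nonaka, Kitazawa and Esumi~\cite{NKE18} is exact when the $j$th moment of the response is a known polynomial of degree $j$ in the true multiplicity, and otherwise uses a truncation. Unfolding~\cite{ENN} needs the response matrix, and the identity method for misidentification~\cite{RG} needs the single-particle response. Section 4 shows that a calibration averaged over events cannot in general determine even the sign of $C_4$.

In this paper we show that the response need not be modelled, provided that embedding is done event by event and that real and embedded particles of the same kind are exchangeable. The main result, Theorem~\ref{th:general}, corrects the moments of any fixed order for every bounded additive response with this symmetry. Its bias is exponentially small in the number $m$ of embedded particles, apart from events with a nearly singular mean response. For pure losses we also prove two optimality results. If the losses are binomial with an unknown efficiency in each event, the asymptotic error is the same as if all those efficiencies were known (Theorem~\ref{th:oracle}). For bounded multiplicities and losses no worse than binomial, we determine the necessary and sufficient $m$ up to an additive constant (Theorem~\ref{th:minimax}).

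Several ingredients come from other fields. Counting a population by planting marked individuals is the plant-capture method~\cite{LM,WLB}, and spike-ins play a similar role in single-cell sequencing~\cite{Brennecke}. The one-class identity behind our formula for pure losses is a form of Chapman's inverse factorial moments of the hypergeometric distribution~\cite{Chapman}. Exchanging real and synthetic objects is the principle of knockoffs~\cite{BC}, and random Neumann series are a known way to invert the mean of independent matrices~\cite{ABH}. The new step is that such a series telescopes exactly under exchangeability alone, for all moments at once, although the embedded particles disturb the event and each other.

Section 2 derives the correction, first for pure losses and then in general. Section 3 treats the errors and optimality. Section 4 works out two Poisson examples, and Section 5 is a summary. The longer estimates are in the appendices.

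\section{Efficiency Correction by Event-by-Event Embedding}

Divide the particles of interest into $A$ classes, for example protons and anti-protons in a few sub-phase spaces. Let $N=(N_1,\dots,N_A)$ be their true numbers and $|N|=\sum_aN_a$. For a multi-index $j$ put $|j|=\sum_aj_a$, $j!=\prod_aj_a!$ and
\[
(N)_j=\prod_a N_a(N_a-1)\cdots(N_a-j_a+1).
\]
Fix an order $k\ge1$. The vector of factorial moments is
\begin{equation}
F=E[\chi(N)],\qquad \chi(N)=\big((N)_j\big)_{|j|\le k}.
\end{equation}
The first $k$ cumulants of a net number $\sum_aq_aN_a$, with $q_a=\pm1$, are polynomials in $F$~\cite{Luo}. It is therefore enough to estimate $F$.

In each event we add $m\ge k$ simulated particles of every class to the raw data and reconstruct the combined event once. The $N_a+m$ particles of class $a$ form its \emph{pool}. Each particle $i$ has an \emph{output} $y_i\in\mathbb R^L$, for instance the numbers of tracks that it produces in $L$ reconstructed categories. A lost particle has $y_i=0$. We observe the output of each embedded particle, through track matching, and the sum
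\begin{equation}
x=\sum_{i\ \mathrm{real}}y_i .
\end{equation}
This is what we mean by an additive response. It is essential that $x$ is counted in the combined event and not in the original one.

\begin{definition}\label{def}
The response is \emph{exchangeable} if, given $N$, the joint law of all outputs is invariant under permutations within each pool.
\end{definition}

Suppose that the simulation is faithful, so that a particle of given species and momentum acts on the detector in the same way whether it is real or embedded. Draw the embedded momenta independently from a fixed distribution in each class. Definition~\ref{def} then holds in either of two situations.
\begin{itemize}
\item The response does not depend on the position of a particle inside its class. This is the sub-phase-space assumption of~\cite{Luo}, without independence.
\item Given $N$ and the rest of the event, the real momenta are distributed like the embedded ones. Then the momenta in each pool are exchangeable, and so are the outputs, whatever their dependence on the momenta.
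\end{itemize}
The outputs may be correlated, may depend on $N$ and $m$, and may depend on hidden conditions that are correlated with $N$. In particular, every loss matrix $\mathcal R(x|N)$ defines an exchangeable response: draw a number from $\mathcal R(\cdot|N+m)$ and keep that many particles at random. This covers the models of~\cite{BHK}.

We write $\G$ for the $\sigma$-field generated by $N$ and the unordered list of outputs in each pool. Given $\G$, an exchangeable response assigns these outputs to the particles uniformly at random, and independently in different pools.

\subsection{Pure Losses}

Suppose that each particle is either lost or reconstructed once in its own class. Let $x_a$ and $r_a$ be the numbers of reconstructed real and embedded particles, and let $S_a=x_a+r_a$. The binomial correction averages $\prod_a(x_a)_{j_a}\eps_a^{-j_a}$ over events. We average instead
\begin{equation}\label{eq:closed}
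T_j=\prod_a (x_a)_{j_a}\,W_{j_a}(r_a),\qquad
W_h(r)=\frac{(m+1)(m+2)\cdots(m+h)}{(r+1)(r+2)\cdots(r+h)},
\end{equation}
where $W_0=1$.

Fix $0<\eps_0<1$. We say that the response has \emph{efficiency at least $\eps_0$} if, given $N$, each $S_a$ is stochastically at least as large as $\Bin(N_a+m,\eps_0)$. This holds, for example, if each particle survives with conditional probability at least $\eps_0$ given the fates of the others.

\begin{theorem}\label{th:loss}
For every exchangeable pure-loss response,
\begin{equation}\label{eq:exact}
E[T_j\,|\,N]=(N)_j\,\big(1-\pi_j(N)\big).
\end{equation}
Here $\pi_j(N)$ is the conditional probability that, in some class $a$, fewer than $j_a$ particles are reconstructed among the $m$ embedded ones and $j_a$ fixed real ones. We set $\pi_j(N)=0$ if $(N)_j=0$. If the efficiency is at least $\eps_0$, then
\begin{equation}\label{eq:bias}
\pi_j(N)\le\sum_a P\big(\Bin(m+j_a,\eps_0)<j_a\big)\le C\,m^{k-1}(1-\eps_0)^m
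\end{equation}
and $E[T_j^4|N]\le C\,(N)_j^4$, where $C$ depends only on $A$, $k$ and $\eps_0$.
\end{theorem}

\begin{proof}
Condition on $\G$ and consider one class with $N\ge j$, omitting its index. The $S$ reconstructed particles form a uniform subset of the pool. Thus a pair $(x,r)$ with $x+r=S$ has probability $\binom Nx\binom mr/\binom{N+m}S$. Moreover,
\[
(x)_jW_j(r)\binom Nx\binom mr=(N)_j\binom{N-j}{x-j}\binom{m+j}{r+j}.
\]
Divide by $\binom{N+m}{S}$ and sum over $0\le r\le m$. The result is $(N)_j$ times the probability that a fixed set of $m+j$ particles contains at least $j$ reconstructed ones. The classes are independent given $\G$, so multiplying and then averaging over $\G$ proves (\ref{eq:exact}).

The number reconstructed in a fixed set increases stochastically with $S$. It is binomial when $S$ is binomial. This gives (\ref{eq:bias}), and shows that $r$ is stochastically at least $\Bin(m,\eps_0)$. Since $W_h$ is decreasing,
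\[
E[W_h(r)|N]\le\sum_{r=0}^m\binom{m+h}{r+h}\eps_0^r(1-\eps_0)^{m-r}\le\eps_0^{-h}.
\]
For $i\ge1$ we have $\frac{m+1}{i(r+1)}\le\frac{m+i}{r+i}\le\frac{m+1}{r+1}$, and hence $W_h^p\le(hp)!\,W_{hp}$ for integer $p$. H\"older's inequality and $(x)_j\le(N)_j$ give the fourth moment bound.
\end{proof}

Note that $\pi_j(N)\le P(r_a<j_a\text{ for some }a\,|\,N)$. The bias is therefore controlled by events that can be recognised in the data, even if no $\eps_0$ is known.

\subsection{Misidentification, Migration and Splitting}

We now assume only exchangeability and $|y_i|\le B$. The class that produced a real track is no longer known, and neither is the number of real particles behind a given set of tracks. Nevertheless, the response inside the combined event is exactly polynomial in $N$, in the sense of Lemma~\ref{lem:swap} below.

Let $\phi(x)$ be the vector of all monomials in $x$ of degree at most $k$. For a set $I$ of particles, define the finite difference
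\begin{equation}
\Delta_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\phi\Big(\sum_{i\in I'}y_i\Big).
\end{equation}
A \emph{block} consists of $k$ embedded particles from each class, chosen and ordered in advance. Its matrix $Y$ has one column for each $j$ with $|j|\le k$. That column is $\Delta_I/j!$, where $I$ contains the first $j_a$ particles of each class $a$ in the block. The matrix $Y$ is observable.

\begin{lemma}\label{lem:swap}
If $H$ is a bounded matrix that depends only on embedded outputs outside the block, then
\begin{equation}\label{eq:swap}
E[H\phi(x)\,|\,\G]=E[HY\,|\,\G]\,\chi(N).
\end{equation}
\end{lemma}

\begin{proof}
M\"obius inversion gives $\phi(x)=\sum_I\Delta_I$, where $I$ runs over the sets of real particles. A difference of order greater than $k$ annihilates $\phi$, so only $|I|\le k$ contributes. There are $(N)_j/j!$ sets with class counts $j$. Exchange such a set with the corresponding particles of the block. This preserves the conditional law, leaves $H$ unchanged, and turns $\Delta_I$ into $j!$ times column $j$ of $Y$. Summing over $I$ proves the claim.
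\end{proof}

For a matrix $M$ write $\smin(M)=\min_{|v|=1}|Mv|$. When this is positive, write $M^+=(M^{\mathsf T}M)^{-1}M^{\mathsf T}$. Put $R=E[Y|\G]$. By Lemma~\ref{lem:swap}, $R^+\phi(x)$ is conditionally unbiased for $\chi(N)$ whenever $\smin(R)>0$. This is the moment inversion of~\cite{NKE18}, applied with the true response of the individual event. However, $R$ is not observed. Substituting an estimate of it leaves a bias that in general decays only as a power of $m$. We remove that bias with a series.

Fix a threshold $\gamma>0$ and an integer $b$. Put $\ell=\lfloor m/(3k)\rfloor$ and $J=\lfloor\ell/b\rfloor$. Using disjoint blocks, let $Y_0$ and $Y_1$ be averages of $\ell$ block matrices each, and let $Y_2,\dots,Y_{J+1}$ be averages of $b$ block matrices each. Call the event \emph{usable} if $\smin(Y_0)\ge\gamma$. For a usable event define
\begin{equation}\label{eq:series}
\Gamma=Y_0^+,\qquad Q_0=\mathbb I,\qquad Q_t=Q_{t-1}(\mathbb I-\Gamma Y_t),\qquad
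T=\sum_{t=0}^{J}Q_t\,\Gamma\,\phi(x).
\end{equation}
For other events set $\Gamma$, all $Q_t$ and $T$ equal to zero. Finally, let $\bar y$ be the $L\times A$ matrix whose columns $\bar y_a$ are the average outputs of the pools. We call it the \emph{mean response} of the event. For pure losses it is diagonal, with entries $S_a/(N_a+m)$.

\begin{theorem}\label{th:general}
Fix $A,L,B,k$ and $\gamma_0>0$. There are positive constants $\gamma,b,m_0,c,C$, depending only on these, such that the following holds for $m\ge m_0$ and every exchangeable response with $|y_i|\le B$.

\noindent (i) With no further assumption,
\begin{equation}\label{eq:main}
\big|E[T|\G]-P(\mathrm{usable}\,|\,\G)\,\chi(N)\big|\le Ce^{-cm}|\chi(N)|,
\qquad E\big[|T|^4\big|\G\big]\le C(1+|N|)^{4k}.
\end{equation}

\noindent (ii) If $\smin(\bar y)\ge\gamma_0$, then $\smin(R)\ge2\gamma$, $P(\mathrm{usable}\,|\,\G)\ge1-Ce^{-cm}$, and
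\begin{equation}\label{eq:near}
E\big[|T-R^+\phi(x)|^4\,\big|\,\G\big]^{1/4}\le Cm^{-1/2}(1+|N|)^k .
\end{equation}
\end{theorem}

\begin{proof}
The matrix $Q_t\Gamma$ depends only on $Y_0,\dots,Y_t$. Apply Lemma~\ref{lem:swap} with $H=Q_t\Gamma$ to each block of $Y_{t+1}$ and average. This gives
\[
E[Q_t\Gamma\phi(x)|\G]=E[Q_t\Gamma Y_{t+1}|\G]\,\chi(N)=E[Q_t-Q_{t+1}|\G]\,\chi(N).
\]
The sum over $t$ telescopes to the exact identity
\begin{equation}\label{eq:tele}
E[T|\G]=P(\mathrm{usable}\,|\,\G)\,\chi(N)-E[Q_{J+1}|\G]\,\chi(N).
\end{equation}
Choose $\gamma$ by Lemma~\ref{lem:rank} and then $b$ by Lemma~\ref{lem:product}, both in Appendix A. The latter gives
\begin{equation}\label{eq:Q}
E\big[\|Q_t\|^4\big|\G\big]^{1/4}\le Cm^{-1/2}4^{-t},\qquad 1\le t\le J+1 .
\end{equation}
Since $J$ grows linearly with $m$, the first bound in (\ref{eq:main}) follows from (\ref{eq:tele}). We also have $\|\Gamma\|\le1/\gamma$ and $|\phi(x)|\le C(1+|N|)^k$. Summing (\ref{eq:Q}) therefore proves (\ref{eq:near}) with $\Gamma$ in place of $R^+$, with no condition on $\bar y$. This gives the second bound in (\ref{eq:main}).

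Now let $\smin(\bar y)\ge\gamma_0$. Lemma~\ref{lem:rank} gives $\smin(R)\ge2\gamma$. An unusable event then has $\|Y_0-R\|>\gamma$, which has probability at most $Ce^{-cm}$ by (\ref{eq:conc}). On usable events $\|\Gamma-R^+\|\le C\|Y_0-R\|$, because $M\mapsto M^+$ is Lipschitz on bounded sets of matrices with $\smin\ge\gamma$. On unusable events the same bound holds, since $\Gamma=0$, $\|R^+\|\le1/(2\gamma)$ and $\|Y_0-R\|>\gamma$. By (\ref{eq:conc}), the conditional $L^4$ norm of $\|Y_0-R\|$ is at most $Cm^{-1/2}$. This proves (\ref{eq:near}).
\end{proof}

The rank condition cannot be dropped. Suppose that each particle of class $a$ independently gives at most one track, in category $l$ with probability $\rho_{la}$. Independent Poisson multiplicities with means $\mu_a>0$ then give independent Poisson counts with mean vector $\rho\mu$. If $\rho v=0$ and $t$ is small, the sources $\mu$ and $\mu+tv$ give identically distributed data for every $m$.

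\section{Error Estimation for the Corrected Moments}

\subsection{General Error Formula}

Let $T^{(1)},\dots,T^{(n)}$ be the vectors obtained from $n$ independent and identically distributed events. Write $\hat F$ for their mean and $\hat\Sigma$ for their sample covariance matrix. Let $\Phi(F)$ be a cumulant, a cumulant ratio or another smooth function of the factorial moments, and let $D=\nabla\Phi(F)$. We estimate it by $\Phi(\hat F)$, with squared error
\begin{equation}\label{eq:err}
\hat V=\frac1n\sum_{i,j}\frac{\partial\Phi}{\partial F_i}(\hat F)\,\frac{\partial\Phi}{\partial F_j}(\hat F)\,\hat\Sigma_{ij}.
\end{equation}
No efficiency appears here. The statistical uncertainty of the calibration is already contained in $\hat\Sigma$.

\begin{theorem}\label{th:clt}
Fix the law of $N$, with $E|N|^{4k}<\infty$. Suppose that $\Phi$ is continuously differentiable near $F$ and that $D\cdot\chi(N)$ is not almost surely constant. Let $n\to\infty$, allowing $m$ and the exchangeable response to depend on $n$. Assume one of the following.

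\noindent (a) The response is a pure loss with efficiency at least $\eps_0$, $T$ is given by (\ref{eq:closed}), and $\sqrt n\,m^{k-1}(1-\eps_0)^m\to0$.

\noindent (b) The outputs are bounded by $B$, $T$ and $c$ are as in Theorem~\ref{th:general}, $m\ge c^{-1}\ln n$, and
\[
E\big[(1+|N|)^k\,\mathbf 1\{\smin(\bar y)<\gamma_0\}\big]=o(n^{-1/2}).
\]
Then $\big(\Phi(\hat F)-\Phi(F)\big)/\sqrt{\hat V}$ converges in distribution to a standard normal variable.
\end{theorem}

\begin{proof}
Theorems~\ref{th:loss} and~\ref{th:general} show that $E|T|^4$ is bounded and that
\[
|E[T|N]-\chi(N)|\le C(1+|N|)^k\delta_n(N),
\]
where $0\le\delta_n\le1$ and the right side has expectation $o(n^{-1/2})$. Hence $E[T]=F+o(n^{-1/2})$. By dominated convergence, $E[T|N]\to\chi(N)$ in $L^2$, so
\[
\liminf\Var(D\cdot T)\ge\lim\Var\big(D\cdot E[T|N]\big)=\Var\big(D\cdot\chi(N)\big)>0 .
\]
As $\hat F-F=O_P(n^{-1/2})$, Taylor's formula gives
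\[
\sqrt n\big(\Phi(\hat F)-\Phi(F)\big)=\sqrt n\,D\cdot(\hat F-E[T])+o_P(1).
\]
Lyapunov's central limit theorem applies to the right side. The fourth moment bound also gives $n\hat V-\Var(D\cdot T)\to0$ in probability, which completes the proof.
\end{proof}

\subsection{Comparison with Known Efficiencies}

\begin{theorem}\label{th:oracle}
Assume the hypotheses of Theorem~\ref{th:clt} with (a). Suppose that, given $N$ and a random vector $\eps\in[\eps_0,1]^A$, particles are reconstructed independently with probabilities $\eps_a$. Suppose also that the law of $(N,\eps)$ does not depend on $n$ or $m$. Then $\sqrt n(\Phi(\hat F)-\Phi(F))$ is asymptotically centred normal with variance
\begin{equation}\label{eq:v}
v=\Var(D\cdot T^*),\qquad T^*_j=\prod_a(x_a)_{j_a}\,\eps_a^{-j_a}.
\end{equation}
If $P(N=\nu|\eps)>0$ for all $\nu$, then $v$ is the smallest asymptotic variance of any regular estimator when the law of $(N,\eps)$ is unknown, even if $\eps$ is revealed in every event.
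\end{theorem}

\begin{proof}
We may use the same $(N,\eps,x)$ for all $m$. As $m\to\infty$, $W_h(r_a)\to\eps_a^{-h}$ in probability. The fourth moment bound then gives $T\to T^*$ in $L^2$, and the first claim follows from the proof of Theorem~\ref{th:clt}.

If $\eps$ is revealed, the embedded outputs carry no further information. Multiply the law of $(N,\eps)$ by $1+tg$, with $g$ bounded and centred. The score of the observation $(x,\eps)$ is $\bar g=E[g|x,\eps]$. Since $E[T^*|N,\eps]=\chi(N)$, the derivative of $\Phi$ at $t=0$ is $E[\bar g\psi]$, where $\psi=D\cdot(T^*-F)$.

These scores are dense among the centred square-integrable functions of $(x,\eps)$. Indeed, if $h$ is orthogonal to all of them, then $E[h|N=\nu,\eps]=0$ for all $\nu$. The binomial kernel is triangular with a positive diagonal, so $h=0$. Thus $\psi$ is the efficient influence function. The convolution theorem~\cite[Theorem 25.20]{vdV} states that every regular estimator has asymptotic variance at least $E\psi^2=v$.
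\end{proof}

For constant efficiencies, $v/n$ is the Delta theorem variance of~\cite{Luo}. If the detector is in fact binomial and embedding does not degrade it, dropping the binomial assumption costs nothing asymptotically.

\subsection{Number of Embedded Particles}

Fix $N_{\max}\ge k$ and define
\[
\mathcal E(n,m)=\inf_{\hat C}\ \sup\ E|\hat C-C_k| .
\]
Here $C_k$ is the $k$th cumulant of $\sum_aq_aN_a$. The infimum is over all estimators based on $n$ events, each embedded once as in Section 2. The supremum is over all sources with $|N|\le N_{\max}$ and all exchangeable pure-loss responses with efficiency at least $\eps_0$.

\begin{theorem}\label{th:minimax}
There are positive constants $c,C,m_0$, depending only on $A,k,N_{\max},\eps_0$, such that for $n\ge1$ and $m\ge m_0$,
\begin{equation}\label{eq:minimax}
c\le\frac{\mathcal E(n,m)}{n^{-1/2}+m^{k-1}(1-\eps_0)^m}\le C .
\end{equation}
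In this range, the error is $O(n^{-1/2})$ if and only if
\begin{equation}\label{eq:mstar}
m\ge\frac{\tfrac12\ln n+(k-1)\ln\ln n}{-\ln(1-\eps_0)}-O(1).
\end{equation}
If the supremum is restricted to losses that are binomial given a hidden $\eps\in[\eps_0,1]^A$, the minimax error is still at least $c\big((1-\sqrt{\eps_0})/(1+\sqrt{\eps_0})\big)^m$.
\end{theorem}

\begin{proof}
Use (\ref{eq:closed}) and clip each $\hat F_j$ to $[0,N_{\max}^k]$, which cannot increase its error. Theorem~\ref{th:loss} bounds that error in $L^1$ by a constant times $n^{-1/2}+m^{k-1}(1-\eps_0)^m$. The polynomial that expresses $C_k$ is Lipschitz on this compact set. This proves the upper bound. The lower bounds are proved in Appendix B, and taking logarithms gives (\ref{eq:mstar}).
\end{proof}

The last statement shows that $m$ must grow logarithmically even when the only unknown is an efficiency that varies between events.

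\section{Tests with Poisson Distributions}

We give two analytic examples with a single class.

The first shows why $x$ and $r$ must be recorded together. Let the efficiency of an event be $0.75$ or $0.80$ with equal probabilities, with independent losses given the efficiency. In source I, $N$ is Poisson with mean $40$ in both cases. In source II, $N$ is Poisson with mean $128/3$ at the lower efficiency and with mean $75/2$ at the higher one. For both sources, $x$ is an equal mixture of Poisson variables with means $30$ and $32$. The law of $r$ is also the same for both, for every $m$. No correction based on these two marginal laws can distinguish the sources, even with unlimited statistics.

Source I has $\kappa\sigma^2=1$. The first four factorial cumulants of source II are $\bar\mu$, $d^2$, $0$ and $-2d^4$, where $\bar\mu=481/12$ and $d=31/12$. Hence
\begin{equation}
\kappa\sigma^2=\frac{\bar\mu+7d^2-2d^4}{\bar\mu+d^2}\approx-0.05 .
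\end{equation}
Formula (\ref{eq:closed}) applies to both sources. For these, and for any other exchangeable losses with efficiency at least $0.6$, embedding $m=30$ particles bounds the relative bias of $F_1,\dots,F_4$ by
\[
P\big(\Bin(34,0.6)\le3\big)<10^{-9}.
\]

The second example gives the statistical cost of a finite $m$. Let $N$ be Poisson with mean $\mu$, let the losses be binomial with constant efficiency $\eps$, and put $\lambda=\eps\mu$. For the $k$th factorial cumulant, $D_j=\binom kj(-\mu)^{k-j}$ for $1\le j\le k$. The Charlier polynomials
\[
c_h(x)=\sum_{j=0}^h\binom hj(-\lambda)^{h-j}(x)_j
\]
are orthogonal, with $E[c_h^2]=h!\lambda^h$. Put $\delta=r/(m\eps)-1$. This is independent of $x$ and has variance $(1-\eps)/(m\eps)$.

Taylor expansion on $\{|\delta|\le1/2\}$, whose complement has exponentially small probability, gives $W_j=\eps^{-j}(1-j\delta)+O(1/m)$ in $L^2$. Up to an additive constant,
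\[
D\cdot T=\eps^{-k}\big[c_k-k\delta\,(c_k+\lambda c_{k-1})\big]+O(1/m).
\]
The covariance between $c_k$ and the sum of the other terms is exponentially small, because $E[W_j]-\eps^{-j}$ is. Consequently,
\begin{equation}
\Var(D\cdot T)=k!\left(\frac\mu\eps\right)^k\left[1+\frac{k(1-\eps)(k+\eps\mu)}{\eps m}+O(m^{-3/2})\right].
\end{equation}
The prefactor is the result for known efficiency. For $\mu=6$, the proton mean used in~\cite{Luo}, and for $k=4$, $\eps=0.8$ and $m=50$, the $1/m$ term enlarges the error bar by about 8\%.

\section{Summary}

We have shown that event-by-event embedding corrects moments of any fixed order without a response model, provided that real and embedded particles of each class are exchangeable. For pure losses, the powers of the inverse efficiency are replaced by the weights (\ref{eq:closed}). For bounded additive responses, the series (\ref{eq:series}) has exponentially small bias apart from events with a nearly singular mean response. Under the conditions of Theorem~\ref{th:clt}, both corrections have asymptotically valid errors with $m$ of order $\ln n$. Theorem~\ref{th:minimax} shows that this order is necessary.

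The method requires a faithful simulation, correct track matching, and one further reconstruction of each analysed event. It does not cover fake tracks that belong to none of the embedded classes. Exchangeability can fail if the response varies inside a class and the embedded momenta are also distributed differently from the real ones. The constants in Theorem~\ref{th:general} have not been optimised, and we have not tested the method in a detector simulation.

\appendix

\section{Estimates for the General Correction}

All probabilities and expectations in this appendix are conditional on $\G$, and $\|\cdot\|$ is the operator norm. There is a constant $K=K(A,L,B,k)$ such that $\|Y\|\le K$ for all outputs in the ball of radius $B$.

\subsection{Invertibility}

\begin{lemma}\label{lem:rank}
There are $\gamma>0$ and $m_0$, depending only on $A,L,B,k,\gamma_0$, such that $\smin(\bar y)\ge\gamma_0$ and $m\ge m_0$ imply $\smin(R)\ge2\gamma$.
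\end{lemma}

\begin{proof}
Let $\nu_1,\dots,\nu_A$ be probability laws on the ball, with linearly independent means $\bar y_a$. Let $R'$ be the mean of $Y$ when the outputs in a block are drawn independently from these laws. We first show that $R'$ is injective.

Suppose that $R'v=0$ with $v\ne0$, and let $h$ be the smallest $|j|$ with $v_j\neq0$. For $\xi\in\mathbb R^L$, take the combination of rows that corresponds to the polynomial $(\xi\cdot x)^h$. Its differences of order greater than $h$ vanish. Its difference with steps $y_1,\dots,y_h$ is $h!\prod_i(\xi\cdot y_i)$. Therefore
\[
\sum_{|j|=h}\frac{v_j}{j!}\prod_a(\xi\cdot\bar y_a)^{j_a}=0\qquad\text{for all }\xi .
\]
The vector $(\xi\cdot\bar y_a)_a$ ranges over all of $\mathbb R^A$. Thus $v_j=0$ whenever $|j|=h$, a contradiction.

The tuples of laws with $\smin(\bar y)\ge\gamma_0$ form a weakly compact set, on which $R'$ is continuous. Hence $\smin(R')\ge3\gamma$ on this set for some $\gamma>0$. Now take the $\nu_a$ to be the empirical laws of the pools. Sampling a block with replacement repeats a particle with probability at most $Ak^2/(2m)$. Given no repetition, it is sampling without replacement. So $\|R-R'\|\le KAk^2/m$, which is at most $\gamma$ for large $m$.
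\end{proof}

\subsection{Concentration}

We use the bounded differences inequality for random permutations~\cite{McD}, in the following form. Let $f$ depend on $h$ embedded outputs and change by at most $u$ when one of them is changed. Then
\begin{equation}\label{eq:bd}
P(|f-Ef|\ge z)\le2\exp\big(-z^2/(8hu^2)\big).
\end{equation}
To see this, reveal the $h$ draws from the pools one at a time. Two possible values of the next draw can be coupled by a transposition, which changes at most two arguments of $f$. The martingale increments are thus at most $2u$, and Azuma's inequality applies.

Apply (\ref{eq:bd}) to each entry of an average $\tilde Y$ of $p$ disjoint block matrices, with $h=pkA$ and $u=2K/p$. This gives
\begin{equation}\label{eq:conc}
P(\|\tilde Y-R\|\ge z)\le Ce^{-cpz^2},\qquad
\big(E\|\tilde Y-R\|^8\big)^{1/8}\le Cp^{-1/2},
\end{equation}
with constants that depend only on $A,L,B,k$.

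\begin{lemma}\label{lem:product}
For each $\gamma>0$ there is $b=b(A,L,B,k,\gamma)$ such that (\ref{eq:Q}) holds whenever $\ell\ge b$.
\end{lemma}

\begin{proof}
Put $d_i=\|Y_i-R\|\le2K$. On usable events $\mathbb I-\Gamma Y_i=\Gamma(Y_0-Y_i)$, and on other events $Q_t=0$. Hence, for $0\le s\le J$,
\begin{equation}\label{eq:U}
\|Q_{s+1}\|\le\frac{d_0+d_1}{\gamma}\,U_s,\qquad U_s=\prod_{i=2}^{s+1}\frac{d_0+d_i}{\gamma},\qquad U_0=1 .
\end{equation}
For $s\ge1$ let $\bar d_s=s^{-1}\sum_{i=2}^{s+1}d_i$. The inequality of arithmetic and geometric means gives $U_s\le\big((d_0+\bar d_s)/\gamma\big)^s$.

By (\ref{eq:conc}), $E\bar d_s\le\gamma/16$ when $b$ is large. Apply (\ref{eq:bd}) to $\bar d_s$, with $h=sbkA$ and $u=2K/(sb)$. Apply also (\ref{eq:conc}) to $d_0$, using $\ell\ge sb$. Together these give
\[
P\big(d_0>\gamma/8\ \text{ or }\ \bar d_s>\gamma/8\big)\le Ce^{-csb},
\]
where $c$ and $C$ do not depend on $b$ or $s$. Outside this event $U_s\le4^{-s}$, and in all cases $U_s\le(4K/\gamma)^s$. Increase $b$ until $(4K/\gamma)^8e^{-cb}\le4^{-8}$. Then $E[U_s^8]\le(1+C)4^{-8s}$. By (\ref{eq:conc}), the $L^8$ norm of $d_0+d_1$ is at most $Cm^{-1/2}$. The Cauchy--Schwarz inequality in (\ref{eq:U}) now proves (\ref{eq:Q}).
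\end{proof}

\section{Lower Bounds in Theorem~\ref{th:minimax}}

We put real particles in one class only, reconstruct the other classes perfectly, and write $N$ for the multiplicity in that class. We use the usual two-point bound. If two models have cumulants that differ by $\Delta$, and their data laws are at total variation distance at most $1/2$, then every estimator has mean absolute error at least $\Delta/4$ in one of them.

Put $w_0(N)=(-1)^{k-N}\binom kN$ for $0\le N\le k$. Then
\begin{equation}\label{eq:diff}
\sum_Nw_0(N)N^i=0\quad(0\le i<k),\qquad \sum_Nw_0(N)N^k=k! .
\end{equation}
Recall also that $C_k$ is the $k$th moment plus a polynomial in the lower moments.

\subsection{The Sampling Term}

Take a perfect detector. Compare the uniform law on $\{0,\dots,k\}$ with the law $1/(k+1)+tw_0(N)$, where $t=c/\sqrt n$. Their cumulants differ by $k!\,t$. Their $\chi^2$ divergence is $O(t^2)$ per event, so the laws of $n$ events are at distance at most $1/2$ when $c$ is small. Thus $\mathcal E(n,m)\ge c'n^{-1/2}$.

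\subsection{The Embedding Term}

Put $\eta=\frac14P\big(\Bin(m+k,\eps_0)\le k-1\big)$, which is of order $m^{k-1}(1-\eps_0)^m$. In a \emph{good} event the whole pool is reconstructed. In a \emph{bad} event a uniform subset of exactly $k-1$ particles is reconstructed. Define
\[
w(N)=w_0(N)\binom{N+m}{k-1}\Big/\binom m{k-1}=w_0(N)+O(1/m).
\]
For $0\le x\le k-1$, equation (\ref{eq:diff}) gives
\begin{equation}\label{eq:kernel}
\sum_Nw(N)\,P(x\,|\,N,\mathrm{bad})
=\frac{\binom m{k-1-x}}{\binom m{k-1}}\sum_Nw_0(N)\binom Nx=0 .
\end{equation}
Summing over $x$ shows that $\sum_Nw(N)=0$. Also $|w(N)|\le2^{k+1}$ for large $m$. For $\theta\in\{0,1\}$ we can therefore define a model on $0\le N\le k$ by
\[
P_\theta(N,\mathrm{good})=\frac{1-\eta}{k+1},\qquad
P_\theta(N,\mathrm{bad})=\frac{\eta}{k+1}\big(1+\theta\,2^{-k-1}w(N)\big).
\]
Both responses are exchangeable. They have efficiency at least $\eps_0$, because $S$ is either $k-1$ or $N+m$, and
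\[
P_\theta(\mathrm{bad}\,|\,N)\le\frac{2\eta}{1-\eta}\le4\eta\le P\big(\Bin(N+m,\eps_0)\le k-1\big).
\]
By (\ref{eq:kernel}), the law of $(x,r)$ is the same in both models. Given $(x,r)$, the reconstructed embedded particles form a uniform subset, so the full data laws agree.

The $i$th moments of $N$ in the two models differ by
\[
\frac{2^{-k-1}\eta}{k+1}\big(k!\,\mathbf 1\{i=k\}+O(1/m)\big),\qquad 1\le i\le k .
\]
The cumulants $C_k$ therefore differ by at least $c\eta$ for large $m$. Together with the sampling term, this proves the lower bound in (\ref{eq:minimax}).

\subsection{Binomial Losses with a Hidden Efficiency}

Let $e_0,\dots,e_{m+1}$ be the extremal points of the Chebyshev polynomial of degree $m+1$ rescaled to $[\eps_0,1]$. Let $\omega_i$ be the Lagrange weights for which $\sum_i\omega_if(e_i)=f(0)$ for every polynomial $f$ of degree at most $m+1$. They sum to one and their signs alternate. Taking $f$ to be the rescaled Chebyshev polynomial gives
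\[
1\le\Omega:=\sum_i|\omega_i|=|f(0)|\le\left(\frac{1+\sqrt{\eps_0}}{1-\sqrt{\eps_0}}\right)^{m+1}.
\]
The $k$th cumulant of a Bernoulli variable is a nonconstant polynomial in its mean. Choose $[p-\tau,p+\tau]\subset(0,1)$, with $\tau>0$, on which its derivative does not vanish.

Define two models with $N\in\{0,1\}$ by
\[
P(\eps=e_i)=|\omega_i|/\Omega,\qquad P(N=1\,|\,\eps=e_i)=p\pm\tau\,\mathrm{sgn}\,\omega_i,
\]
with binomial losses given $\eps$. They have the same law of $r$. The difference between their values of $P(x=1,r)$ is proportional to
\[
\sum_i\omega_i\,e_i^{\,r+1}(1-e_i)^{m-r}=0,
\]
so their data laws agree. Their means of $N$ are $p\pm\tau/\Omega$, and hence their cumulants differ by at least $c/\Omega$. This proves the last statement of Theorem~\ref{th:minimax}. \qed

\end{document}
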